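\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\CL}{\mathscr{C}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\wmin}{w_{\min}}

\begin{document}

\title{Windows Scheduling with Reallocation:\\
A Short Analysis of Classified Reallocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In dynamic Windows Scheduling, clients come and go, and each one must be given a slot on some channel at intervals no longer than its laxity. For laxities that are powers of $2$, Farach-Colton, Leal, Mosteiro and Thraves showed that their Classified Reallocation protocol makes at most $3r/2$ reallocations during the first $r$ arrivals and departures, and that its channel usage exceeds the current optimum by a logarithmic term.

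We give a short proof for the same protocol and the same inputs. Every event shares one token equally among the other clients present, and one harmonic sum then replaces the three lemmas and the mappings of the original argument. The constant drops slightly, to $1+1/\ln 8<1.481$. The channel bound appears in the original paper in two forms. We prove a bound that implies the form printed in the theorem. The other form is stronger, and we show that it fails for this protocol. After changing one threshold we obtain that form too, with at most $3r/2$ reallocations, whenever it does not ask for fewer channels than the optimum.
\end{abstract}

\keywords{Reallocation Algorithms, Windows Scheduling, Amortized Analysis}

\section{Introduction}

This note concerns the Windows Scheduling problem (WS)~\cite{BL03,BLT07,CW04}. A channel carries one transmission per time slot, and a client of laxity $w$ needs one transmission in every $w$ consecutive slots for as long as it stays. We want to serve the clients on few channels. Departures leave channels partly empty, so a protocol that is to stay close to the current optimum must sometimes move a client to another channel. Such a move is a \defn{reallocation}.

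Farach-Colton, Leal, Mosteiro and Thraves~\cite{FLMT14} introduced this version of WS and, for laxities that are powers of $2$, the Classified Reallocation protocol. Their main theorem bounds its reallocations by $3/2$ per arrival or departure, amortized, and its excess channels by a logarithmic term. The protocol keeps different laxities on different channels, except for one shared channel that holds clients whose laxity is large compared with the population. Almost all the work in the proof goes into the batches of clients that enter or leave the shared channel when the population changes.

We avoid counting batches by following one client at a time. Its first move into or out of the shared channel is charged to its own arrival. Before each further such move, the population must change by a factor of more than $8$. If every event divides one token among the other clients present, the client collects more than $\ln 8>2$ tokens in the meantime. Hence $r$ events cause fewer than $r/2$ of these further moves.

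Section~\ref{relwork} discusses earlier work, Section~\ref{model} fixes the model, and Section~\ref{results} compares our statements with those of~\cite{FLMT14}. The proof is in Section~\ref{classified}. Section~\ref{variant}, on which that proof does not depend, treats the stronger form of the channel bound.

\section{Related Work}
\label{relwork}

WS without departures was studied offline in~\cite{BL03} and online in~\cite{BLT07}. Departures were allowed in~\cite{CW04}, where channel usage is compared with the peak load. Reallocation costs for job scheduling were studied in~\cite{BFFFG13}.

The protocol and the theorem considered here are from~\cite{FLMT14}.\footnote{All our references to that work are to the arXiv text of April 2014. We have not consulted the text of the proceedings version or of the journal version~\cite{FLMT21}.} The proof given there shows that the population has doubled before a batch leaves the shared channel, that such a batch contains at most half of the clients, and that the population has halved before a batch enters. It maps the two kinds of batches to earlier arrivals and departures, respectively, which requires that two batches are never mapped to the same event. Finally, it uses that departures do not outnumber arrivals. Our proof of Theorem~\ref{thm:main} treats both directions at once and needs neither batch sizes nor such a mapping. Our count of channels is that of~\cite{FLMT14}, with attention to the rounding and to the range of laxities.

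In~\cite{HMRW19}, Halper, Mosteiro, Rossikova and Wong quote the guarantees of Classified Reallocation, and show that it performs badly when moving a client costs the inverse of its laxity. For bin packing, Gupta, Guruganesh, Kumar and Wajc~\cite[Appendix C.2.1]{GGKW17} describe a similar scheme, with sizes rounded to powers of $2$ and one bin for tiny items. They obtain constant recourse when the peak number of items is known, and remark that doubling and halving a guess gives an amortized bound otherwise. We know of no earlier proof of the $3r/2$ bound other than that of its authors.

The tools we use are standard. Paying with tokens is the banker's view of amortization~\cite{Tarjan85}, and dividing a unit equally so that a harmonic sum appears is familiar from the analysis of greedy set cover~\cite{Chvatal79}. Our contribution is their application to this protocol.

\section{Model}
\label{model}

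We use the model of~\cite{FLMT14}. The system starts empty and sees a sequence of \defn{events}, each the arrival or the departure of one client. \defn{Round} $r\geq1$ begins with the $r$-th event, and all quantities of a round are measured after the protocol has responded to it. Every client has a \defn{laxity} in $\{1,2,4,\dots\}$, revealed on arrival.

Let $\CL(r)$ be the set of clients active in round $r$, let $n_r=|\CL(r)|$, and let $N_r$ be the least number in $\{1,2,4,\dots\}$ that is at least $n_r$. (It is written $\lceil\lceil n_r\rceil\rceil$ in~\cite{FLMT14}.) We drop the subscript when the round is clear, and write $\wmin$ and $\wmax$ for the extreme laxities in $\CL(r)$. The \defn{load} is $H_r=\sum_{i\in\CL(r)}1/w_i$, where $w_i$ is the laxity of client $i$. Let $OPT(r)$ be the least number of channels on which $\CL(r)$ can be served indefinitely. In the long run client $i$ uses at least a $1/w_i$ fraction of a channel, so $OPT(r)\geq\lceil H_r\rceil$. We write $\log$ for $\log_2$.

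A protocol maintains a feasible periodic schedule for $\CL(r)$. Moving a client to another channel costs one reallocation, and changing its slot within a channel is free. Like the theorem of~\cite{FLMT14}, our results count reallocations and reserved channels. They do not address the delay that a client may suffer while its slot is being changed, which is discussed and explicitly tolerated in~\cite[Section 4]{HMRW19}.

\section{Our Contributions}
\label{results}

Theorem~1 of~\cite{FLMT14} asserts at most $3r/2$ reallocations up to round $r$, together with a channel bound for $\CL(r)\neq\emptyset$. The numerator in that bound is printed as $\min\{\max_i\{w_i,N\}\}$. Read as written, the bound is
\begin{equation}
\label{eq:printed}
OPT(r)+1+\log\frac{\max\{\wmax,N\}}{\wmin}.
\end{equation}
Section~4 of that paper, and later~\cite{HMRW19}, state the stronger and presumably intended form
\begin{equation}
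\label{eq:announced}
OPT(r)+1+\log\frac{\min\{\wmax,N\}}{\wmin}.
\end{equation}
Our results, all for laxities that are powers of $2$, are the following.

\begin{itemize}
\item A short proof that Classified Reallocation makes at most $(1+1/\ln 8)r<3r/2$ reallocations, with a channel bound that always implies~\eqref{eq:printed}, and implies~\eqref{eq:announced} when $\wmax\leq N$ (Theorem~\ref{thm:main}).

\item Examples showing that~\eqref{eq:announced} is false in general for that protocol, even on inputs where it exceeds $OPT(r)$, and that our channel bound can be attained (Section~\ref{variant}).

\item A proof that, with one threshold lowered, the protocol still makes at most $3r/2$ reallocations and meets~\eqref{eq:announced} whenever~\eqref{eq:announced} is at least $OPT(r)$ (Theorem~\ref{thm:variant}). In the remaining rounds no protocol can meet it.
\end{itemize}

\section{Classified Reallocation}
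\label{classified}

We first recall the protocol. A \defn{$w$-channel} holds only clients of laxity $w$, each transmitting with period $w$. It is \defn{full} when it holds $w$ clients, and it is released when it becomes empty. There is also one \defn{big channel}, whose clients transmit with period $N$. We call its clients \defn{big} and all others \defn{small}. To \defn{place} a client of laxity $w$ is to put it in a $w$-channel that is not full, reserving a new one only if there is none.

In the following rules, $n$ is the number of active clients after the event.

\parhead{Upon an arrival}
\begin{description}
\item[(A1)] Every big client of laxity $w<n$ leaves the big channel and is placed.
\item[(A2)] The newcomer joins the big channel if its laxity is at least $2n$, and is placed otherwise.
\end{description}

\parhead{Upon a departure}
\begin{description}
\item[(D1)] If the client left a $w$-channel that is still nonempty, and another $w$-channel is not full, one client of the latter moves into the vacated slot.
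\item[(D2)] Every small client of laxity $w\geq 8n$ moves to the big channel.
\end{description}

The rules directly ensure that, in every round,
\begin{equation}
\label{eq:inv}
\text{big clients have $w\geq n$, and small clients have $w<8n$.}
\end{equation}
In particular, the big channel holds at most $N$ clients, all of laxity at least $N$, so its schedule is feasible.

These rules are Algorithm~1 of~\cite{FLMT14} with its variable $\tau=2N$ eliminated.\footnote{That pseudocode does not spell out the release of a channel whose last client is taken by (D1). Its analysis presupposes this release, and we include it.} Indeed, since $w$ is a power of $2$, its tests $w<\tau/2$, $w\geq\tau$ and $w>2\tau$ are equivalent to $w<n$, $w\geq2n$ and $w\geq8n$. It runs (A1) and (D2) only when $\tau$ changes, but by~\eqref{eq:inv} they move nobody at other times.

\begin{theorem}
\label{thm:main}
Let all laxities be powers of $2$. Up to any round $r$, Classified Reallocation makes at most $(1+1/\ln8)\,r<3r/2$ reallocations. If $\CL(r)\neq\emptyset$, the number of channels reserved in round $r$ is at most
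\[
\lceil H_r\rceil+\max\left\{0,\;1+\log\frac{\min\{\wmax,4N\}}{\wmin}\right\}
\;\leq\; OPT(r)+1+\log\frac{\wmax}{\wmin}.
\]
\end{theorem}

\begin{proof}
Call a move made by (D1) a \defn{refill}, and a move made by (A1) or (D2) a \defn{switch}. Each departure causes at most one refill, and each arriving client has at most one first switch. So refills and first switches together number at most $r$.

To count the other switches, let every event divide one token equally among the clients, if any, that are active both before and after it. An event that takes $n$ from $k$ to $k+1$, or from $k+1$ to $k$, gives each of them $1/k$. Suppose that a client of laxity $w$ makes consecutive switches in rounds $s<t$. They go in opposite directions, so one of $n_s,n_t$ lies in $[1,w/8]$ and the other exceeds $w$. Events $s+1,\dots,t$ therefore include a step between $k$ and $k+1$ for every $k=w/8,\dots,w$, and from these events the client receives at least
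\[
\sum_{k=w/8}^{w}\frac1k\;>\;\int_{w/8}^{w}\frac{dx}{x}\;=\;\ln8\;>\;2
\]
tokens. Thus every client can pay $\ln 8$ tokens for each switch after its first, out of what it received since the previous one. At most $r$ tokens are handed out, so there are at most $r/\ln8$ such switches.

We turn to the channels. For each $w$, at most one $w$-channel is not full: a new one is reserved only when the others are full, and if a departure creates a second one that is not full, (D1) fills it again. Let $L$ be the set of laxities of the small clients. The $m_w$ small clients of laxity $w\in L$ occupy $\lceil m_w/w\rceil<m_w/w+1$ channels. Hence the small clients occupy strictly fewer than $\lceil H_r\rceil+|L|$ channels (also if $L=\emptyset$, since $H_r>0$). With the big channel, the total is at most $\lceil H_r\rceil+|L|$. By~\eqref{eq:inv}, the elements of $L$ are powers of $2$ between $\wmin$ and $\min\{\wmax,4N\}$, which gives the bound.
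\qed
\end{proof}

The objective function of~\cite{FLMT14} is the number of reallocations divided by $r$, plus the number of channels divided by $\lceil H_r\rceil$. Substituting the two bounds gives the following.

\begin{corollary}
If all laxities are powers of $2$ and $\CL(r)\neq\emptyset$, the objective value of Classified Reallocation in round $r$ is at most
\[
\frac52+\frac{1}{\lceil H_r\rceil}\max\left\{0,\;1+\log\frac{\min\{\wmax,4N\}}{\wmin}\right\}.
\]
\end{corollary}

\section{Classified Reallocation with a Lower Threshold}
\label{variant}

The first channel bound of Theorem~\ref{thm:main} falls short of~\eqref{eq:announced} in two ways: it takes a maximum with $0$, and it has $4N$ in place of $N$. Both are necessary for that protocol.

\parhead{Examples}
For a single client of laxity $4$, expression~\eqref{eq:announced} equals $1+1+\log(1/4)=0$, which no protocol achieves.

Next, let eight clients of laxity $32$ arrive. All of them become big. Then let three clients of laxities $16$, $8$ and $4$ arrive. All three become small, because $n\geq9$. Finally, let seven of the first eight clients depart. No switch occurs, and we end with $n=N=4$ clients on four different channels. Round robin serves them on one channel, so~\eqref{eq:announced} equals $2$. The first channel bound of Theorem~\ref{thm:main} equals $4$, and is attained.

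\parhead{The modified protocol}
To remove the factor $4$, we move clients to the big channel sooner. The harmonic sum is then too small to give the constant $3/2$, so we use a direct count, closer in spirit to the doubling and halving argument of~\cite{FLMT14}. The case $\beta=4$ below is the threshold in the informal description of the protocol in~\cite{FLMT14}, whose pseudocode and proof use $8$.

\begin{theorem}
\label{thm:variant}
Let all laxities be powers of $2$, let $\beta\in\{2,4\}$, and replace $8n$ by $\beta n$ in (D2). Up to any round $r$, the resulting protocol makes at most $3r/2$ reallocations. If $\CL(r)\neq\emptyset$, the number of channels reserved in round $r$ is at most
\[
\lceil H_r\rceil+\max\left\{0,\;1+\log\frac{\min\{\wmax,\beta N/2\}}{\wmin}\right\}.
\]
For $\beta=2$, this is at most the larger of $OPT(r)$ and~\eqref{eq:announced}.
\end{theorem}

\begin{proof}
Small clients now have $w<\beta n$, hence $w\leq\beta N/2$, and the channels are counted as before. At most $r/2$ of the events are departures, so there are at most $r/2$ refills. It remains to show that there are at most $r$ switches.

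Clients of laxity $1$ are never big. Fix a laxity $w\geq2$, and call round $j\leq r$ a \defn{$w$-round} if $w/2<n_j\leq w$. A round is a $w$-round for at most one $w$, so it suffices to bound the switches of clients of laxity $w$ by the number of $w$-rounds.

A \defn{run} is a maximal interval of rounds in $\{1,\dots,r\}$ during which $n>w/2$. Clients of laxity $w$ become small only during runs, and big only outside runs. Assign each of their switches out of the big channel to the run in which it happens, and each of their switches into the big channel to the run in which the client last became small. A run is thus assigned at most one switch per client in each direction. We check that no run is assigned more switches than it has $w$-rounds.

If $n\leq w$ throughout the run, all its rounds are $w$-rounds, and (A1) moves no client of laxity $w$ during it. Only clients that arrived during the run contribute, with at most one switch each.

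Otherwise, the run has at least $w/2$ $w$-rounds before $n$ first exceeds $w$. These pay for the switches out, because the clients concerned are among the $w/2$ active just before the run. If any switch in is assigned to the run, then the run ends before round $r$, so it has at least $w/2$ further $w$-rounds after $n$ last exceeds $w$. These pay for the switches in, because the clients concerned are among the $w/2$ active just after the run.
\qed
\end{proof}

\end{document}
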